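\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\endpf{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.-} }
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eo}{\mathcal E_{\rm opt}}
\newcommand{\Ee}{\mathcal E_{\rm eq}}

\begin{document}

\title{A Five-Thirds Law for Multi-Class Routing\\ in a Solvable Random Model of Dense Ad Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We study multi-class routing on a square grid of nodes with two directional antennas. The horizontal links have independent exponential free-flow costs, and the congestion cost of a link is linear or, more generally, a polynomial with non-negative coefficients and positive slope at zero. The demand is spatially homogeneous and consists of long trips whose directions stay away from the axes. Up to constant factors and a finite-size error, we determine the expected cost in excess of the free-flow cost, both at the global optimum and at the Wardrop equilibrium. It is given by the distribution of the traffic over directions, through the functional $\int g^{5/3}$ regularized by quadratic optimal transport. At a small load $\theta$, the excess cost per hop is therefore of order $\theta^{2/3}$ when the directions are spread out and of order $\theta^{1/2}$ when they are parallel. The usual continuum models give order $\theta$ in both cases. For spread traffic we also show that a fraction of order $\theta^{1/3}$ of the nodes carries half of the traffic and that, for affine costs, the price of anarchy of the excess cost is asymptotically below $1.05$ in geometric mean over the loads.
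}

\section{Introduction}

When an ad hoc network has very many nodes, it is customary to forget the graph and to describe the traffic by a vector field. Routing then becomes a variational problem in the plane, and its value as a model depends on choosing the right macroscopic cost. Silva, Altman, Bernhard and Debbah~\cite{SABD} developed this approach for nodes that transmit from West to East and from North to South. They describe minimum cost paths when the cost depends on the location, and single-class equilibria when it depends on the flow. They regard affine costs as the light traffic approximation of general ones. The multi-class equilibrium is left in their work as a system of coupled equations.

We ask here what the macroscopic multi-class cost actually is when the quality of a link varies at random from one link to the next. In a solvable model we find that the light traffic cost is not affine, even if every link has an affine cost. We also find that its order of magnitude is not determined by the total flow: a packet is delayed mainly by packets that travel in almost the same direction.

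{\bf Continuum limits:}
Continuum models of road traffic go back to Wardrop~\cite{W} and Beckmann~\cite{B}, and the one-way grid to Dafermos~\cite{Daf}. They were derived from deterministic networks by Baillon and Carlier~\cite{BC} and by Hatchi~\cite{Hat}. For a lattice with random costs and all-to-all demand, Aldous~\cite{A} proved that the rescaled optimal cost has a limit. Gladbach, Maas and Portinale~\cite{GMP} homogenized multi-species flow problems with costs of linear growth. These results on random networks do not give the light traffic behavior of the limit.

{\bf Disordered media:}
With a single class, our network is a directed version of a network of resistors with random thresholds. Roux and Herrmann~\cite{RH} found numerically that the current in such a network is quadratic in the excess voltage. Liu {\it et al.}~\cite{LDRT} studied the same law for yield stress fluids and related the open channels to directed polymers. The exponent $1/2$ below corresponds to this law. Multi-class traffic has no electrical counterpart, since charges have no individual destinations.

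Without congestion, minimum cost paths in solvable planar models are known to gather on sparse highways~\cite{BBS,BHS,BBB}, and this has been proposed as a model of road layout~\cite{road}. Families of disjoint paths are studied in~\cite{BGHH} and nearly optimal paths in~\cite{GH}. With congestion, paths may overlap and are only nearly optimal for the free-flow costs. We need a sharp bound on the set of nodes that all such paths can use.

{\bf Results and organization:}
We assume that the horizontal links have independent exponential costs, and that the demand is spatially homogeneous and made of trips of at least $m$ hops, in directions bounded away from the axes. Let $D$ be the distribution of the traffic over directions and let $\theta\le1$ be its mass. We prove (Theorems~\ref{main} and~\ref{user}) that the expected excess cost per node is comparable, up to an error $O(\theta m^{-2/3})$, to
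\[
\Phi(D)=\inf_{g}\Big\{\mathcal T(D,g)+\int g^{5/3}\Big\},
\]
where $\mathcal T$ is the quadratic transport cost. The lower bound does not need homogeneity.

The exponent can be explained informally. A packet that accepts an extra cost $\varepsilon$ per hop can change its direction by about $\sqrt\varepsilon$. The routes of this quality in one direction are essentially confined to a fraction $\varepsilon$ of the nodes, and routes in different directions share few links. If the directions are spread out, each bundle of directions has load $\theta\sqrt\varepsilon$, so that a used link carries $\theta/\sqrt\varepsilon$. Equating this congestion with $\varepsilon$ gives $\varepsilon=\theta^{2/3}$ and a total cost $\theta^{5/3}$.

Section~\ref{model} presents the model and Section~\ref{prelim} the probabilistic tools. Section~\ref{geometry} proves the two geometric facts just mentioned. We treat the global optimum in Section~\ref{global} and the equilibrium in Section~\ref{wardrop}. Section~\ref{example} works out the case of a fan of directions.

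\section{An overview of the model}\label{model}

\subsection{Link costs}

The nodes are the points of $\mathbb Z^2$. Each node $x$ has a horizontal link to $x+(1,0)$ and a vertical link to $x+(0,1)$. A packet crossing a link $e$ that carries a total flow $f_e$ pays
\[
c_e=h_1+\omega_e+q_1(f_e)\quad\text{($e$ horizontal)},\qquad
c_e=h_2+q_2(f_e)\quad\text{($e$ vertical)}.
\]
The $\omega_e$ are independent exponential variables of mean one. The $q_i$ are polynomials with non-negative coefficients and $q_i(0)=0<q_i'(0)$. The \emph{affine case} is $q_i(f)=k_if$. All routes between two given nodes pay the same amount through the constants $h_1,h_2$, so we take $h_1=h_2=0$. We put $\omega_e=0$ on vertical links and write $q_e$ for $q_1$ or $q_2$, as appropriate.

A displacement $z=(z_1,z_2)\geq0$ has \emph{length} $|z|=z_1+z_2$ and \emph{direction} $\tau(z)=z_1/|z|$. In an empty network its least cost is, to first order,
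\[
\mu(z)=\big(\sqrt{z_1+z_2}-\sqrt{z_2}\big)^2 ,
\]
see \eqref{mean} below.

\subsection{Multi-class demand}

Fix $\tau_0\in(0,1/2)$ and let $\Lambda=\{1,\dots,n\}^2$. A \emph{demand} is a deterministic family of rates $\pi(o,z)\ge0$ of traffic from $o$ to $o+z$. We assume that $\pi(o,z)=0$ unless
\[
o\in\Lambda,\qquad o+z\in\Lambda,\qquad z\ge 0,\qquad |z|\ge m,\qquad \tau_0\le\tau(z)\le1-\tau_0 ,
\]
where $m\ge1$. Every origin-destination pair is a class of its own. The \emph{direction profile} of the demand is the measure on $[0,1)$ given by
\[
D(J)=\frac1{n^2}\sum_{o,z:\ \tau(z)\in J}\pi(o,z)\,|z| .
\]
Its total mass $\theta$, the \emph{load}, is the mean transmission rate of a node. We always assume $0<\theta\le1$. The spatial average of the flow vector $\mathbf T$ of~\cite{SABD} is $\int(\tau,1-\tau)\,dD$, so it retains only two moments of $D$.

Let $\bar\pi(z)=\max_o\pi(o,z)$. We call the demand \emph{$A$-homogeneous} if
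\begin{equation}\label{hom}
\sum_{z:\ \tau(z)\in J}\bar\pi(z)\,|z|\le A\,D(J)\qquad\text{for every interval }J .
\end{equation}
For example, if the rate between two nodes of $\Lambda$ depends only on their displacement $z$ and vanishes unless $z\in[0,n/2]^2$, then \eqref{hom} holds with $A=4$.

\subsection{Excess cost}

A \emph{routing} splits each rate $\pi(o,z)$ among the routes from $o$ to $o+z$. It may depend on all the $\omega_e$. If $f$ denotes its link flows, its expected \emph{excess cost} per node is $X+Y$, where
\[
X=\frac1{n^2}\,\E\Big[\sum_e\omega_ef_e-\sum_{o,z}\pi(o,z)\mu(z)\Big],\qquad
Y=\frac1{n^2}\,\E\sum_ef_e\,q_e(f_e).
\]
The term $X$ measures detours and the term $Y$ congestion. We write $\Eo$ for the excess cost of the global optimum. We write $\Ee$ for that of the Wardrop equilibrium, in which every used route has minimum cost for its origin and destination.

Finally, define
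\begin{equation}\label{Phi}
\Phi(D)=\inf\Big\{\mathcal T(D,g)+\int_{\mathbb R}g(u)^{5/3}\,du\ :\ g\ge0,\ \int_{\mathbb R} g=\theta\Big\},
\end{equation}
where $\mathcal T(D,g)$ is the least value of $\int|\tau-u|^2\,d\gamma(\tau,u)$ over the measures $\gamma$ with marginals $D$ and $g(u)\,du$.

The positive constants $c,C$ may change from line to line. They may depend on $\tau_0,q_1,q_2$ and on their subscripts, but never on $n$, $m$ or the demand. We write $\asymp$ for two-sided bounds.

\section{Preliminaries}\label{prelim}

From now on a node $x$ is written $(y,t)$, where $y=x_1$ is its \emph{position} and $t=x_1+x_2$ its \emph{time}. At each time step a route either keeps its position for free, or moves one unit to the right at an exponential cost. In this section and the next there is no congestion.

Let $G(x,x')$ be the least cost of a route from $x$ to $x'$. Almost surely the minimizing route, called the \emph{geodesic}, is unique. Hence two geodesics intersect in a single segment, if at all. Two routes whose left-right order changes must share a node.

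For $a>0$ put
\[
H(a)=\frac{a^2}{1+a},\qquad M_a(y,t)=ay-tH(a).
\]
Then $0<H''\le2$, and $H'$ maps $(0,\infty)$ onto $(0,1)$. We have $\mu=\max_aM_a$, and
\begin{equation}\label{tangent}
0\le\mu(z)-M_a(z)\le C|z|\,\big(\tau(z)-H'(a)\big)^2 .
\end{equation}
This estimate and those below are uniform for $a$ in compact subsets of $(0,\infty)$ and for directions in compact subsets of $(0,1)$.

A \emph{forward potential} of slope $a$ is a solution $W$ of the dynamic programming equation
\[
W(y,t+1)=\min\big(W(y,t),\ W(y-1,t)+\omega_{y,t}\big),\qquad t\ge t_0,
\]
where $\omega_{y,t}$ is the cost of the link from $(y-1,t)$ to $(y,t+1)$. The initial increments $W(y,t_0)-W(y-1,t_0)$ are independent exponentials of mean $a$, independent of the links. Following the minimizers backwards from $x$ gives a geodesic, the \emph{$W$-route} into $x$. Two $W$-routes never cross.

The reflection $x\mapsto-x$ reverses the links and preserves their law. It turns $W$ into a \emph{backward potential} $V$, a cost-to-go defined up to some terminal time, whose \emph{$V$-routes} run forwards. Every statement on $W$ has a mirror image for $V$.

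If the $W$-route into $x'$ meets the geodesic from $p$ to $x$, then exchanging their final parts gives
\begin{equation}\label{cross}
G(p,x')-G(p,x)\le W(x')-W(x).
\end{equation}

The two lemmas of this section are versions of known results, and we prove them in the form that we need. The first rests on the Burke property of this model~\cite{DMO,M} and on the queueing construction of joint stationary laws~\cite{FM,FS}.

\begin{lemma}\label{stat}
\begin{enumerate}[i.]
\item At every time, the increments of a forward potential of slope $a$ are independent exponentials of mean $a$. For fixed $y$, the decrements $W(y,t)-W(y,t+1)$ are independent and identically distributed. Moreover $\E[W(x')-W(x)]=M_a(x'-x)$.
\item For $a^-<a^+$ there are forward potentials $W^\pm$ of slopes $a^\pm$ with the following property. At every time, their increments satisfy $I^-_y\le I^+_y$, and for all $y_1\le y_2$ the three families
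\[
(I^-_y)_{y\le y_1},\qquad(I^-_y,I^+_y)_{y_1<y\le y_2},\qquad(I^+_y)_{y>y_2}
\]
are independent.
\end{enumerate}
\end{lemma}

\pf (i) Consider one time step, and use primes for the new values. The decrement at $y$ is $(I_y-\omega_y)_+$, whose mean is $H(a)$. The new increments are
\begin{equation}\label{step}
I'_y=\min(I_y,\omega_y)+(I_{y-1}-\omega_{y-1})_+ .
\end{equation}
Define also $\omega'_y=\min(I_y,\omega_y)+(\omega_{y-1}-I_{y-1})_+$. The minimum and the difference of two independent exponentials are independent. The pair $(I'_y,\omega'_y)$ has the minimum of site $y$ and the difference of site $y-1$. Thus the sequence $(I',\omega')$ has the law of $(I,\omega)$. The decrement at $y$ is independent of $(I'_i)_{i\le y}$, and these variables, with the later links, determine all later decrements at $y$. This proves~(i).

(ii) Let $B$ be a random walk, independent of $W^+$ and of the links, with exponential steps $b_y$ of mean $a^-$. At the initial time set
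\begin{equation}\label{pair}
W^-(y)=\min_{i\le y}\big[B(i)+W^+(y)-W^+(i)\big].
\end{equation}
After one step, $W^-(y)$ becomes
\begin{equation}\label{pair2}
\min\Big(B(y),\ \min_{i<y}\big[B(i)+W^{+\prime}(y)-W^+(i)\big]\Big).
\end{equation}
Build $(I',\omega')$ from $W^+$ as in (i), and put $B'(y)=\min(B(y),B(y-1)+\omega'_y)$. Since
\[
(I'_{i+1}-\omega'_{i+1})_+=W^+(i)-W^{+\prime}(i),
\]
formula \eqref{pair} applied to $(B',W^{+\prime})$ also gives \eqref{pair2}. By (i), the increments of $(B',W^{+\prime})$ have the joint law of those of $(B,W^+)$. It is therefore enough to study \eqref{pair}.

Put $Q_y=B(y)-W^-(y)$ and $U_y=Q_{y-1}+b_y$. Then
\[
I^-_y=\min(U_y,I_y^+),\qquad Q_y=(U_y-I^+_y)_+ .
\]
Here $Q$ is the waiting time in a stationary M/M/1 queue, so the sojourn time $U_y$ is exponential of rate $1/a^--1/a^+$. Hence $I^-_y$ is exponential of mean $a^-$ and independent of $Q_y$. By induction on $y$, the variables $I^-_i,\dots,I^-_y,Q_y$ are independent for all $i\le y$. The middle family in the statement is a function of $Q_{y_1}$ and of $(b_y,I^+_y)_{y_1<y\le y_2}$, and the claim follows.
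\endpf

The next proof uses the generating function method of Rains and of Emrah, Janjigian and Sepp\"al\"ainen~\cite{EJS}, together with the comparison argument of~\cite{BCS}.

\begin{lemma}\label{fluct}
Let $W$ be a forward potential of slope $a$ started at or before time $0$, and let $x=(y,t)$ with $t\ge1$.
\begin{enumerate}[i.]
\item For $K\geq1$, the position at time $0$ of the $W$-route into $x$ is within $Kt^{2/3}$ of $y-tH'(a)$, except with probability $Ce^{-cK^3}$.
\item If $0\le y\le t$ and $|y-tH'(a)|\le1$, then for every $p\geq1$,
\[
\|G(0,x)-M_a(x)\|_{L^p}+\|W(x)-W(0)-M_a(x)\|_{L^p}\le C_p\,t^{1/3}.
\]
\end{enumerate}
\end{lemma}

\pf Let $S$ be a two-sided walk with exponential steps of mean one and $S(0)=0$. Let $W^{a,b}$ solve the dynamic programming equation from the profile at time $0$ that equals $aS(i)$ for $i\le0$ and $bS(i)$ for $i\ge0$. We may take $W=W^{a,a}$. For $y\ge0$ and $\beta=1/b-1/a$,
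\begin{equation}\label{mgf}
\E\, e^{\beta W^{a,b}(x)}=\Big(\frac ab\Big)^y\Big(\frac{1+b}{1+a}\Big)^t=\exp\int_{1/a}^{1/b}M_{1/\lambda}(x)\,d\lambda .
\end{equation}
Indeed, $W^{a,b}(x)$ is $bS(y)$ minus $t$ decrements at position $y$. The weight $e^{\beta bS(y)}$ changes the mean of the initial increments at $1,\dots,y$ from $b$ to $a$, and produces the factor $(a/b)^y$. By Lemma~\ref{stat}(i) the decrements are then independent, and each produces the factor $(1+b)/(1+a)$.

(i) Put $\delta=Kt^{-1/3}$; we may assume $\delta\le1$. By translation, a deviation to the right amounts to the event that the route starts at a position $\ge0$, for some fixed $y$ with $0\le y\le tH'(a)-\delta t$. Choose $a''<a'<a$ with
\[
1/a'-1/a=1/a''-1/a'=\beta=c\delta,
\]
where $c$ is so small that $H'(a'')\ge H'(a)-\delta/2$. Decreasing the slopes raises the initial profile on the left and lowers it on the right. On our event the minimum is therefore still attained on the right, and $W^{a,a'}(x)=W^{a'',a'}(x)$. By the Cauchy--Schwarz inequality and \eqref{mgf}, the square of its probability is at most
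\[
\E\, e^{\beta W^{a,a'}(x)}\ \E\, e^{-\beta W^{a'',a'}(x)}
=\exp\int_{1/a}^{1/a'}\big[M_{1/\lambda}(x)-M_{1/(\lambda+\beta)}(x)\big]d\lambda\le e^{-c\delta^3t},
\]
because $\partial_bM_b(x)\le-\delta t/2$ on $[a'',a]$. For a deviation to the left take $a<a'<a''$ and compare $W^{a',a}$ with $W^{a',a''}$ in the same way.

(ii) Let $t^{-1/3}\le\delta\le c$ and $a^\pm=a\pm\delta$. The bounds that follow hold except with probability $Ce^{-c\delta^3t}$. Since $|M_b(x)-M_a(x)|\le C\delta^2t$ for $b\in[a^-,a^+]$, Markov's inequality and \eqref{mgf} give
\begin{equation}\label{two}
W^{a^-,a^+}(x)\ge M_a(x)-C\delta^2t,\qquad W^{a^+,a^-}(x)\le M_a(x)+C\delta^2t .
\end{equation}
We always have $W^{b,b'}(x)\le G(0,x)$ and $W^{a^+,a^-}=\min(W^{a^+,a^+},W^{a^-,a^-})$. We claim that
\begin{equation}\label{claim}
W^{b,b}(x)\ge G(0,x)-C\delta^2t\qquad\text{for }b\in\{a^-,a,a^+\}.
\end{equation}
By (i), the $W^{b,b}$-route into $x$ starts at a position $i$ with $|i|\le C\delta t$. Let $V^\pm$ be backward potentials of slopes $a^\pm$ with terminal time $t$. By (i), the $V^+$-route from the origin ends to the right of $x$ and the $V^-$-route ends to its left. Take $V=V^+$ if $i\ge0$ and $V=V^-$ otherwise. The mirror image of \eqref{cross} gives
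\[
W^{b,b}(x)=bS(i)+G((i,0),x)\ge G(0,x)+bS(i)-\big[V(0,0)-V(i,0)\big].
\]
By the maximal inequality for random walks, $bS(i)$ and $V^\pm(0,0)-V^\pm(i,0)$ are within $C\delta^2t$ of $ai$ for all $|i|\le C\delta t$. This proves \eqref{claim}.

By \eqref{two} and \eqref{claim}, both variables in (ii) are at most $C\delta^2t$ in absolute value, except with probability $Ce^{-c\delta^3t}$. Their $L^{2p}$ norms are trivially at most $C_pt$, which takes care of the tail beyond $\delta=c$. Integrating gives (ii).
\endpf

Since $G(0,z)\ge W(z)-W(0)$ for every forward potential, we obtain
\begin{equation}\label{mean}
\mu(z)\le\E\, G(0,z)\le\mu(z)+C|z|^{1/3}.
\end{equation}
In particular $X\ge0$ for every routing, and the same holds for the part of $X$ due to any set of classes.

We also recall a ruin estimate. Let $S$ be a walk from $0$ whose steps are differences of independent exponentials of means $a+\nu$ and $a$, with $0<\nu\le1$. Then, for $b\geq0$,
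\begin{equation}\label{ruin}
\P\big(S(i)\ge-b\text{ for all }0\le i\le N\big)\le C\nu(1+b)+e^{-c\nu^2N}.
\end{equation}
Indeed, with $\gamma=1/a-1/(a+\nu)$, the classical ruin formula says that $S$ never falls below $-b$ with probability $1-\frac a{a+\nu}e^{-\gamma b}$. The supermartingale $e^{-\gamma S/2}$ shows that $S$ is negative at some time after $N$ with probability at most $e^{-c\nu^2N}$.

\section{Congestion independent costs: geometry of low cost routes}\label{geometry}

\subsection{Nearly optimal routes use few nodes}

Fix a backward potential $V$ of slope $a$, with a terminal time later than all times considered, and let $\tau=H'(a)$. The \emph{reduced cost} of a link $e$ from $x$ to $x'$ is
\[
\omega_e+V(x')-V(x)\ge0 .
\]
The reduced cost of a route from $p$ to $x$ is thus its cost minus $V(p)-V(x)$.

Given $\varepsilon>0$, let $L=\lfloor\varepsilon^{-3/2}\rfloor$. We call $x$ a \emph{highway node} if it is the end of a route with $L$ links such that, for every $\ell\le L$, the last $\ell$ links have reduced cost at most $\varepsilon\ell$. Let $\mathcal H(a,\varepsilon)$ be the set of highway nodes.

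\begin{lemma}\label{cover}
Along a route with $N$ links and reduced cost $R$, at least $N-\varepsilon^{-3/2}-R/\varepsilon$ links end in $\mathcal H(a,\varepsilon)$.
\end{lemma}

\pf Discard the first $L$ links. Any other link that does not end in $\mathcal H(a,\varepsilon)$ is the last link of a stretch of the route whose reduced cost exceeds $\varepsilon$ times its length. Select the stretch of the last such link, then that of the last such link before this stretch, and so on. The selected stretches are disjoint, cover all these links, and have total length at most $R/\varepsilon$.
\endpf

We shall show that highway nodes are rare. As in~\cite{BBS}, we first compare the costs around such a node with a two-sided random walk. We call an event \emph{$K$-likely} if its complement has probability at most $C_pK^{-p}$ for every $p$.

\begin{lemma}\label{scale}
Let $1\le K\le c\,\ell^{1/3}$ and $\nu=C_0K\ell^{-1/3}$, where $C_0$ is a large constant. Let $W^\pm$ be the potentials of Lemma~\ref{stat}(ii), with slopes $a\pm\nu$, started at time $-\ell$. Put $Z^\pm(i)=V(i,0)+W^\pm(i,0)$. The following statements are $K$-likely.
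\begin{enumerate}[i.]
\item $|V(p)-V(x)-M_a(x-p)|\le K\ell^{1/3}$ for all $x=(y,0)$ and $p=(y',-\ell)$ such that $|y|$ and $|y'+\tau\ell|$ are at most $3K\ell^{2/3}$.
\item Suppose that a route from time $-\ell$ to a node $(y,0)$ with $|y|\le\ell^{2/3}$ has reduced cost at most $\eta\le\ell^{1/3}$. Then it starts within $K\ell^{2/3}$ of the position $-\tau\ell$, and
\begin{equation}\label{nearmin}
\begin{aligned}
Z^+(i)&\ge Z^+(y)-\eta&&\text{for }\ y\le i\le\ell^{2/3},\\
Z^-(i)&\ge Z^-(y)-\eta&&\text{for }\ -\ell^{2/3}\le i\le y .
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\pf We may assume that $K$ is large. For (i), apply Lemma~\ref{fluct}(ii) to the centers of the two windows. Inside each window $V$ is a random walk, with fluctuations of order $K^{1/2}\ell^{1/3}$.

(ii) Let $\sigma=K\ell^{-1/3}/2$, and let $V'$ be the backward potential of slope $a+\sigma$ whose terminal profile is a multiple of that of $V$. The map \eqref{step} is increasing in $I$, so $V'-V$ is non-increasing in the position at all times. Let $p_0=(\lfloor-\tau\ell-K\ell^{2/3}\rfloor,-\ell)$. A route to $x=(y,0)$ from a node $p$ at or to the left of $p_0$ costs at least $V'(p)-V'(x)$. Its reduced cost is therefore at least $(V'-V)(p_0)-(V'-V)(x)$. By (i), applied to $V$ and to $V'$, this is at least
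\[
(M_{a+\sigma}-M_a)(x-p_0)-2K\ell^{1/3}\ge\sigma(K-1)\ell^{2/3}-\sigma^2\ell-2K\ell^{1/3}>\ell^{1/3}.
\]
Starting points too far to the right are excluded in the same way, with the slope $a-\sigma$.

Now let $p$ be the start of the route, and let $x'=(i,0)$. Then
\[
G(p,x)+V(x)-\eta\le V(p)\le G(p,x')+V(x').
\]
If $C_0$ is large, Lemma~\ref{fluct}(i) shows it to be $K$-likely that the $W^+$-route into $(\lfloor\ell^{2/3}\rfloor,0)$ starts to the left of $p_0$. The same then holds for the $W^+$-route into $x'$ for all $i\le\ell^{2/3}$. If also $i\ge y$, this route meets the geodesic from $p$ to $x$, and \eqref{cross} gives the first line of \eqref{nearmin}. The second line is obtained in the same way.
\endpf

\begin{theorem}[Density of highways]\label{highway}
For every node $x$ and every $\varepsilon>0$,
\[
\P\big(x\in\mathcal H(a,\varepsilon)\big)\le C\varepsilon .
\]
\end{theorem}

\pf The law of $\mathcal H(a,\varepsilon)$ is invariant under translations, so we work at time $0$, and we may assume $\varepsilon\le 1$. For $r=1,2,4,\dots$, let $E_r$ be the event that there are two highway nodes at positions $y<y'$ in $[0,3r]$ with $y'-y\ge r$. We shall prove that
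\begin{equation}\label{repel}
\P(E_r)\le Cs^{25/24},\qquad\text{where } s=\varepsilon r\le1 .
\end{equation}
This is enough. The interval $[0,r)$ contains at most one highway node whose successor on the right is at a distance in $[r,2r)$, and if it contains one then $E_r$ occurs. Such nodes thus have density at most $\P(E_r)/r\le C\varepsilon(\varepsilon r)^{1/24}$. The sum over $r\le1/\varepsilon$ is at most $C\varepsilon$. The highway nodes with no successor within distance $1/\varepsilon$ have density at most $\varepsilon$.

To prove \eqref{repel} we may assume that $s$ is small. We use Lemma~\ref{scale} at two scales. Put
\[
K=s^{-1/216},\qquad\ell_1=\lceil\varepsilon^{-3/2}s^{3/4}\rceil,\qquad\ell_2=\lceil\varepsilon^{-3/2}s^{1/4}\rceil .
\]
Then $\ell_1+\ell_2\le L$, and
\begin{equation}\label{scales}
\ell_1^{1/3}\asymp\sqrt r\,s^{-1/4},\qquad\varepsilon\ell_1\asymp\sqrt r\,s^{1/4},\qquad
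\varepsilon\ell_2\asymp\ell_1^{1/3}\asymp s^{1/6}\ell_2^{1/3}.
\end{equation}
We shall discard the complements of at most $C/s$ events that are $K$-likely. Their total probability is at most $Cs^2$. We show that on the remaining set $E_r$ implies five independent events.

{\it The inner scale.} Apply Lemma~\ref{scale} with $\ell=\ell_1$ and $\eta=\varepsilon\ell_1$. Both $y$ and $y'$ satisfy \eqref{nearmin}. Put
\[
\Delta=\sum_{0<i\le3r}(I^+_i-I^-_i),\qquad\text{so that}\quad\E\Delta\le CK\sqrt r\,s^{1/4}.
\]
The terms of this sum are non-negative. Hence $Z^+(y)$ and $Z^+(y')$ are both within $\eta+\Delta$ of the minimum of $Z^+$ on $[0,3r]$. (Near ties of this kind are the twin peaks of~\cite{GH}.) Let $r'=\max(1,r/2)$. The following event, which we call $A_0$, then occurs: for some multiple $u$ of $r'$ with $0\le u\le3r-r'$,
\[
\Big|\min_{[0,u]}Z^+-\min_{[u+r',\,3r]}Z^+\Big|\le\eta+\Delta .
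\]
There are at most six values of $u$. Condition on $W^\pm(\cdot,0)$ and on the increments of $V(\cdot,0)$ outside $[u,u+r']$. The difference of the minima is then a constant plus a sum of $r'$ independent exponentials, whose density is at most $C/\sqrt r$. Hence
\[
\P(A_0)\le C(\eta+\E\Delta)/\sqrt r\le CKs^{1/4}.
\]
It is $K$-likely that $Z^+$ and $Z^-$ oscillate by at most $K\sqrt r$ on $[0,3r]$. So \eqref{nearmin} also implies
\begin{align*}
A_1^+:&\quad Z^+(i)-Z^+(3r)\ge-2K\sqrt r\quad\text{for }3r\le i\le\ell_1^{2/3},\\
A_1^-:&\quad Z^-(i)-Z^-(0)\ge-2K\sqrt r\quad\text{for }-\ell_1^{2/3}\le i\le0 .
\end{align*}
Read outwards, both walks have drift $C_0K\ell_1^{-1/3}$. By \eqref{ruin}, $\P(A_1^\pm)\le CK^2s^{1/4}$.

{\it The outer scale.} Let $y_1=-\lfloor\tau\ell_1\rfloor$ and $w=\lceil2K\ell_1^{2/3}\rceil$. By the inner application of the lemma, the route that makes $(y,0)$ a highway node is within $w$ of $y_1$ at time $-\ell_1$. Its preceding $\ell_2$ links have reduced cost at most $\varepsilon(\ell_1+\ell_2)\le C\ell_1^{1/3}$. Apply Lemma~\ref{scale}(ii) with $\ell=\ell_2$ around the node $(y_1,-\ell_1)$, using a new pair $\widetilde W^\pm$ started at time $-\ell_1-\ell_2$ from independent data. This gives \eqref{nearmin}, with $\eta=C\ell_1^{1/3}$ and at some point of $[-w,w]$, for the functions
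\[
i\mapsto V(y_1+i,-\ell_1)+\widetilde W^\pm(y_1+i,-\ell_1).
\]
To separate the two scales, we replace these functions by
\[
\widetilde Z^\pm(i)=V(i,0)+\widetilde W^\pm(y_1+i,-\ell_1).
\]
By $Cs^{-1/3}$ translates of Lemma~\ref{scale}(i) with $\ell=\ell_1$, this changes them by a constant and an error of at most $K\ell_1^{1/3}$, for all $|i|\le\ell_2^{2/3}$. It is also $K$-likely that $\widetilde Z^\pm$ oscillate by at most $K\ell_1^{1/3}$ on $[-w,w]$, since their drift over this interval is $O(K^2s^{1/6}\ell_1^{1/3})$. We obtain
\begin{align*}
A_2^+:&\quad\widetilde Z^+(i)-\widetilde Z^+(w)\ge-CK\ell_1^{1/3}\quad\text{for }w\le i\le\ell_2^{2/3},\\
A_2^-:&\quad\widetilde Z^-(i)-\widetilde Z^-(-w)\ge-CK\ell_1^{1/3}\quad\text{for }-\ell_2^{2/3}\le i\le-w .
\end{align*}
By \eqref{ruin} and \eqref{scales}, $\P(A_2^\pm)\le CK^2(\ell_1/\ell_2)^{1/3}\le CK^2s^{1/6}$.

{\it Independence.} The walk $V(\cdot,0)$, the pair $W^\pm(\cdot,0)$ and the pair $\widetilde W^\pm(\cdot,-\ell_1)$ use the links of three disjoint time intervals, so they are independent. The five events involve the increments of $V(\cdot,0)$ on five disjoint intervals. Within each pair they involve families that are independent by Lemma~\ref{stat}(ii). The five events are thus independent, and
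\[
\P(E_r)\le C\,(Ks^{1/4})\,(K^2s^{1/4})^2\,(K^2s^{1/6})^2+Cs^2\le CK^9s^{13/12}=Cs^{25/24}.
\]
\endpf

\subsection{Optimal routes in different directions share few links}

Let $\Gamma(x,v)$ be the geodesic from $x$ to $x+v$. Let $\xi(t)$ be its position after $t$ steps, measured from the straight segment that joins its ends, and put
\[
\Xi(x,v)=1+\max_{t<t'}\frac{|\xi(t')-\xi(t)|}{|v|^{1/15}\,(t'-t)^{3/5}} .
\]
In particular $|\xi|\le\Xi\,|v|^{2/3}$. The next lemma is a weak form of the modulus of continuity obtained for a related model in~\cite{HS}.

\begin{lemma}\label{modulus}
$\E\,\Xi(x,v)^p\le C_p$ for every $p\geq1$.
\end{lemma}

\pf Take $x=0$, $N=|v|$ and $\tau=\tau(v)$. We show that, for $K\ge1$,
\begin{equation}\label{incr}
\P\big(|\xi(t+\ell)-\xi(t)|>CK\ell^{2/3}\big)\le CK(N/\ell)^{2/3}e^{-cK^3}.
\end{equation}
By reflection we may assume $t\le N/2$. We may also assume $K\le c\,\ell^{1/3}$, since the increment is at most $\ell$. We use backward potentials with terminal time $N$, and Lemma~\ref{fluct}(i). By uniqueness of geodesics, a $V$-route that starts and ends weakly to the right of $\Gamma(0,v)$ stays weakly to its right, and likewise on the left.

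Comparing with the $V$-routes from the origin for $H'(a)=\tau\pm2KN^{-1/3}$ gives $|\xi(t)|\le3KN^{2/3}$, except with probability $Ce^{-cK^3}$. Next take $H'(a)=\tau+10K\ell^{-1/3}$. Start $V$-routes at time $t$ from a grid of mesh $\lceil\ell^{2/3}\rceil$ that begins at $\lceil\tau t-3KN^{2/3}\rceil$ and extends just beyond $\tau t+3KN^{2/3}$. Except with probability $Ce^{-cK^3}$ each, these routes end to the right of $v$ and advance by at most $\tau\ell+11K\ell^{2/3}$ in their first $\ell$ steps. The first grid point weakly to the right of the geodesic gives $\xi(t+\ell)-\xi(t)\le13K\ell^{2/3}$. The opposite bound is similar, and \eqref{incr} follows.

Consequently $\E|\xi(t+\ell)-\xi(t)|^p\le C_pN^{2p/3}(\ell/N)^{2(p-1)/3}$. As $3/5<2/3$, Kolmogorov's continuity criterion, applied for large $p$ to $u\mapsto N^{-2/3}\xi(uN)$, completes the proof.
\endpf

\begin{proposition}\label{overlap}
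Let $\delta'\le\delta\le1$, $L=\delta^{-3}$ and $L'=\delta'^{-3}$. Suppose that $L\le|v|\le2L$ and $L'\le|v'|\le2L'$, and put $\alpha=\delta+|\tau(v)-\tau(v')|$. Then the numbers of common links satisfy
\[
\sum_{x\in\mathbb Z^2}\E\,\big|\Gamma(0,v)\cap\Gamma(x,v')\big|\le C\,LL'\,\delta^2\,\delta'^{-5/2}\,\alpha^{-3/2}.
\]
\end{proposition}

\pf Put $\Xi_x=\Xi(0,v)+\Xi(x,v')$. The common links form one segment, of length $\ell\le2L$, along which the two geodesics have the same displacement. Hence
\[
|\tau(v)-\tau(v')|\,\ell\le C\,\Xi_x\,L'^{1/15}\ell^{3/5}.
\]
Also $\delta\ell\le CL^{1/15}\ell^{3/5}$, because $\ell\le 2L$. Adding the two bounds gives
\[
\ell\le C\,\Xi_x^{5/2}\,\delta'^{-1/2}\alpha^{-5/2}.
\]

Let $d(x)L'^{2/3}$ be the least distance, at a common time, between the straight segments $[0,v]$ and $[x,x+v']$. If the geodesics meet, then $\Xi_x\ge c\,d(x)$. By Lemma~\ref{modulus},
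\[
\E\,\ell\le C\delta'^{-1/2}\alpha^{-5/2}(1+d(x))^{-2}.
\]
For $h\ge1$, the nodes with $d(x)\le h$ lie at no more than $CL'$ different times, and at each time they lie in an interval of length $2\alpha L+2h\delta'^{-2}$. Since $\alpha L\ge\delta^{-2}$, their number is at most $Ch\,\alpha LL'(\delta/\delta')^2$. Summing over $h=1,2,4,\dots$ gives the result.
\endpf

\section{Directional antennas and multi-class global optimization}\label{global}

\subsection{Grouping the directions}

Let $\delta_*$ be the power of $1/2$ with $m^{-1/3}\le\delta_*<2m^{-1/3}$. Starting from $[0,1)$, we split an interval $J$ into halves as long as $D(J)<|J|^4$ and $|J|>\delta_*$. We call the resulting intervals \emph{cells}. Every cell satisfies
\begin{equation}\label{cells}
D(J)\le16|J|^4,\qquad|J|^{-3}\le m .
\end{equation}
A cell is \emph{heavy} if $D(J)\ge|J|^4$. The other cells have length $\delta_*$. Put
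\[
\Sigma=\sum_{J}|J|^2D(J),\qquad\Sigma_h=\sum_{J\ \rm heavy}|J|^2D(J),\qquad\text{so that}\quad\Sigma\le\Sigma_h+4\theta m^{-2/3}.
\]

\begin{lemma}\label{dyadic}
We have $c\,\Sigma_h\le\Phi(D)\le C\,\Sigma$ and $c\,\theta^{5/3}\le\Phi(D)\le C\theta^{3/2}$.
\end{lemma}

\pf Suppose that a part of $D$, of mass $M$ and supported in an interval of length $\varphi$, is transported to a density $g'$. Either half of the mass moves by more than $\varphi$, or half of it ends in an interval of length $3\varphi$. By Jensen's inequality in the second case, the transport cost plus $\int g'^{5/3}$ is at least
\begin{equation}\label{dich}
cM\min\big(\varphi^2,(M/\varphi)^{2/3}\big).
\end{equation}
The function $g\mapsto g^{5/3}$ is superadditive, so we may add these bounds over the heavy cells. This gives $\Phi\ge c\Sigma_h$. Taking $M=\theta$ and $\varphi=1$ gives $\Phi\ge c\theta^{5/3}$.

Taking $g=D(J)/|J|$ on each cell gives $\Phi\le C\Sigma$, by \eqref{cells}. Convolving $D$ with the uniform law on $[0,\theta^{1/4}]$ gives $\Phi\le2\theta^{3/2}$.
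\endpf

\subsection{The optimal cost}

\begin{theorem}[Five-thirds law]\label{main}
In the model of Section~\ref{model}, every demand satisfies
\[
\Eo\ge c\,\Phi(D)-C\theta m^{-2/3}.
\]
Every $A$-homogeneous demand also satisfies
\[
\Eo\le C_A\big(\Phi(D)+\theta m^{-2/3}\big).
\]
\end{theorem}

\pf For a routing and an interval $J$, let $f^J$ be the flow of the classes whose direction is in $J$, and let $X_J\ge0$ be their part of $X$. We write $\delta=|J|$, and we ignore the intervals with $D(J)=0$.

{\it Lower bound.} Consider any routing. Choose a slope $a_J$ with $H'(a_J)\in J\cap[\tau_0,1-\tau_0]$, and a backward potential $V$ of this slope. Since $\E[V(o)-V(o+z)]=M_{a_J}(z)$, inequality \eqref{tangent} shows that the expected total reduced cost of $f^J$ is at most $n^2(X_J+C_1\delta^2D(J))$, for a constant $C_1$. We apply Lemma~\ref{cover} to each route. Writing $e\to\mathcal H$ when the link $e$ ends in $\mathcal H$, we get, for every $\varepsilon>0$,
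\begin{equation}\label{onhigh}
\frac1{n^2}\,\E\sum_{e\to\mathcal H(a_J,\varepsilon)}f^J_e\ \ge\ D(J)\Big(1-\frac{\varepsilon^{-3/2}}m\Big)-\frac{X_J+C_1\delta^2D(J)}\varepsilon .
\end{equation}

Let $J$ be a heavy cell such that $X_J\le\delta^2D(J)$, and take $\varepsilon=4(1+C_1)\delta^2$. By \eqref{cells}, the right-hand side of \eqref{onhigh} is at least $D(J)/2$. All routes stay in $\Lambda$, and by Theorem~\ref{highway} the expected number of links that end in $\Lambda\cap\mathcal H(a_J,\varepsilon)$ is at most $C\delta^2n^2$. The Cauchy--Schwarz inequality gives
\[
\frac1{n^2}\,\E\sum_e(f_e^J)^2\ge c\,\frac{D(J)^2}{\delta^2}\ge c\,\delta^2D(J).
\]
So every heavy cell, whatever the value of $X_J$, satisfies
\[
X_J+n^{-2}\,\E\sum_e(f^J_e)^2\ge c\,\delta^2D(J).
\]
Since $f_eq_e(f_e)\ge c\sum_J(f^J_e)^2$, we obtain $X+Y\ge c\Sigma_h$. Lemma~\ref{dyadic} gives the lower bound.

{\it Upper bound.} Consider a trip from $o$ to $o+z$ whose direction is in the cell $J$, and put $L=\delta^{-3}\le|z|$. Cut its time interval into pieces of lengths in $[L,2L)$, in a way that depends only on $z$. At each cut time $t$ place the waypoint $o+(\lfloor\tau(z)t\rfloor,t)$, and join consecutive waypoints by geodesics. The direction of each piece is within $1/L\le\delta$ of $\tau(z)$. It therefore lies in $[\tau_0/2,1-\tau_0/2]$ unless $L<2/\tau_0$, in which case the pieces have bounded length and the estimates that we use for them are trivial.

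Take $a$ with $H'(a)=\tau(z)$. By \eqref{tangent} and \eqref{mean}, a piece $v$ has expected cost at most $M_a(v)+CL^{1/3}$. The trip thus has expected cost at most $\mu(z)+C\delta^2|z|$. Hence $X\le C\Sigma$.

We turn to the congestion. Replacing $\pi(o,z)$ by $\bar\pi(z)$ and allowing every origin in $\mathbb Z^2$ can only increase the flows. Therefore
\begin{equation}\label{dom}
f^J_e\le\sum_vw_J(v)\sum_{x\in\mathbb Z^2}\mathbf 1\{e\in\Gamma(x,v)\},\qquad\sum_vw_J(v)\le\frac{A\,D(J)}L ,
\end{equation}
where $w_J(v)$ is the sum, over the $z$ with $\tau(z)\in J$, of $\bar\pi(z)$ times the number of pieces of $z$ with displacement $v$. The second inequality comes from \eqref{hom}.

Let $J'$ be a cell of length $\delta'\le\delta$, possibly equal to $J$. For two pieces belonging to $J$ and $J'$ we have $\alpha\ge(\delta+{\rm dist}(J,J'))/3$. Translation invariance, Proposition~\ref{overlap} and the bound $D(J')\le16\delta'^4$ give
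\[
\E\, f^J_ef^{J'}_e\le C_A\,\delta^2D(J)\,\frac{\delta'^{3/2}}{(\delta+{\rm dist}(J,J'))^{3/2}} .
\]
The cells are disjoint, so
\[
\sum_{J':\ \delta'\le\delta}\frac{\delta'^{3/2}}{(\delta+{\rm dist}(J,J'))^{3/2}}\le C\delta^{1/2}\int_{\mathbb R}\frac{du}{(\delta+|u|)^{3/2}}\le C .
\]
Summing over $J$, we conclude that $\E f_e^2\le C_A\Sigma$.

It remains to bound the terms of higher degree. Suppose that $e\in\Gamma(x,v)$. Then $x$ lies at one of at most $2L$ times, and $e$ is within $C\,\Xi(x,v)L^{2/3}$ of the segment $[x,x+v]$. By Lemma~\ref{modulus}, $\sum_x\P(e\in\Gamma(x,v))^{1/p}\le C_pL^{5/3}$. Minkowski's inequality, \eqref{dom} and \eqref{cells} then give
\[
\|f_e\|_{L^p}\le C_{A,p}\sum_J\frac{D(J)}{|J|^2}\le C_{A,p}\sum_JD(J)^{1/4}|J|\le C_{A,p}\,\theta^{1/4}.
\]
Fix $p\ge8$ larger than the degrees of $q_1$ and $q_2$. Then $f_eq_e(f_e)\le C(f_e^2+f_e^p)$. At most $2n^2$ links are used, so $Y\le C_A(\Sigma+\theta^2)$. Lemma~\ref{dyadic} gives the upper bound.
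\endpf

\section{User optimization and congestion dependent costs}\label{wardrop}

All classes see the same link costs. By the transformation of Beckmann, McGuire and Winsten~\cite{BMW}, the Wardrop equilibria are therefore the routings that minimize
\[
\sum_e\Big(\omega_ef_e+\int_0^{f_e}q_e(u)\,du\Big).
\]
This function is strictly convex in the link flows, so these flows are unique.

\begin{theorem}\label{user}
Both bounds of Theorem~\ref{main} hold, under the same assumptions, with $\Ee$ in place of $\Eo$.
\end{theorem}

\pf Clearly $\Ee\ge\Eo$. Let $k$ be the larger of the degrees of $q_1,q_2$, and put $\widetilde Y=n^{-2}\E\sum_e\int_0^{f_e}q_e$. For every routing $\widetilde Y\le Y\le(k+1)\widetilde Y$ and $X\ge0$. The equilibrium minimizes $X+\widetilde Y$, and this minimum is at most $\Eo$. Hence $\Ee\le(k+1)\Eo$.
\endpf

{\bf Discussion.-} By Lemma~\ref{dyadic}, as soon as $\theta\ge C/m$ the excess cost per hop is at least $c\,\theta^{2/3}$, for every demand of Section~\ref{model} and every routing. Compare this with a homogeneous continuum model whose congestion cost per packet is $O(|\mathbf T|)$ in light traffic. There, routing a homogeneous demand along straight lines gives an excess of $O(\theta)$ per hop. No such model can describe the light traffic regime of our network.

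\section{Example}\label{example}

We call an $A$-homogeneous demand a \emph{fan of aperture} $\varphi\le1$ if $D$ is supported in an interval of length $\varphi$ and
\[
D(J)\le A\theta|J|/\varphi\qquad\text{for every interval $J$ with }|J|\ge m^{-1/3}.
\]
A homogeneous demand with a single direction is a fan of aperture $m^{-1/3}$. We call a fan of aperture $1$ \emph{spread}. An example of spread demand, with $m=n/4$ and $n$ large, is all-to-all traffic at a common rate between the nodes whose displacement $z$ satisfies $n/4\le|z|\le n/2$ and $\t\tau_0\le\tau(z)\le1-\tau_0$. In this section the constants may depend on $A$.

\begin{proposition}\label{fan}
For a fan of aperture $\varphi$ and load $\theta\in[C/m,1]$,
\[
\frac{\Eo}\theta\asymp\frac{\Ee}\theta\asymp\Big(\frac\theta{\varphi+\theta^{1/4}}\Big)^{2/3}.
\]
In particular the excess cost per hop is of order $\theta^{2/3}$ for spread traffic, and of order $\theta^{1/2}$ if $\varphi\le\theta^{1/4}$.
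\end{proposition}

\pf For the lower bound on $\Phi$, apply \eqref{dich} with $M=\theta$ and an interval of length $\varphi+\theta^{1/4}$. For the upper bound, use $\Phi\le C\theta^{3/2}$ if $\varphi\le\theta^{1/4}$. Otherwise average $D$ over consecutive intervals of length $m^{-1/3}$, which gives $\Phi\le\theta m^{-2/3}+\theta(A\theta/\varphi)^{2/3}$. The terms $\theta m^{-2/3}$ are absorbed because $\theta\ge C/m$.
\endpf

Two demands with the same mean flow vector can thus have excess costs that differ by a factor of order $\theta^{-1/6}$. The next result describes how unevenly the nodes are used, which matters for the lifetime of a sensor network. We say that a random set $\mathcal B\subset\Lambda$ \emph{carries half of the traffic} if $\E\sum_{e\to\mathcal B}f_e\ge\theta n^2/2$.

\begin{proposition}\label{backbone}
Consider the equilibrium or the optimum for a spread demand of load $\theta\in[C/m,1]$. The infimum of $\E|\mathcal B|/n^2$ over the random sets that carry half of the traffic is of order $\theta^{1/3}$.
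\end{proposition}

\pf By Proposition~\ref{fan}, $X$ and $Y$ are both at most $C\theta^{5/3}$. If $\mathcal B$ carries half of the traffic, the Cauchy--Schwarz inequality gives $\theta^2\le CY\,\E|\mathcal B|/n^2$, which is the lower bound.

Conversely, divide $[0,1)$ into equal intervals $J$ of length $\delta\asymp\theta^{1/3}$, and sum \eqref{onhigh} over them with $\varepsilon=C'\theta^{2/3}$. If $C'$ is large, this shows that $\mathcal B=\Lambda\cap\bigcup_J\mathcal H(a_J,\varepsilon)$ carries half of the traffic. By Theorem~\ref{highway}, $\E|\mathcal B|\le Cn^2\varepsilon/\delta\le Cn^2\theta^{1/3}$.
\endpf

For affine costs the price of anarchy of an arbitrary network is at most $4/3$~\cite{RT}. In light traffic the ratio of the total costs is close to one, simply because the free-flow cost dominates. The ratio $\Ee/\Eo$ is a more demanding measure. Although our bounds have unspecified constants, their exponent yields an explicit bound on its average.

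\begin{proposition}\label{poa}
Assume affine costs. Let $\pi_1$ be a spread demand of load $1$, and consider the demands $\theta\pi_1$. If $C/m\le\theta_0\le1/2$ and $\lambda=\log(1/\theta_0)$, then
\[
\exp\Big(\frac1\lambda\int_{\theta_0}^1\log\frac{\Ee(\theta)}{\Eo(\theta)}\,\frac{d\theta}\theta\Big)\le\frac5{3\cdot2^{2/3}}+\frac C\lambda ,\qquad\text{where}\quad\frac5{3\cdot2^{2/3}}=1.0499\ldots
\]
\end{proposition}

\pf Put $F(\theta)=\Eo(\theta)/\theta$. This is the minimum of $X+\theta Y$ over the routings of $\pi_1$. So $F$ is concave, and for almost every $\theta$ the value of $Y$ at the minimizer is $F'(\theta)$. The equilibrium for $\theta\pi_1$, divided by $\theta$, minimizes $X+\theta Y/2$. With $\kappa(\theta)=\theta F'(\theta)/F(\theta)$ we get, almost everywhere,
\[
\frac{\Ee(\theta)}{\Eo(\theta)}=\big(1+\kappa(\theta/2)\big)\frac{F(\theta/2)}{F(\theta)} .
\]
By Proposition~\ref{fan}, $\log F(\theta)=\frac23\log\theta+O(1)$ on $[\theta_0/2,1]$. We average over $[\theta_0,1]$ with respect to $d\theta/(\lambda\theta)$. The average of $\kappa(\theta/2)$ is $2/3+O(1/\lambda)$. By telescoping, the average of $\log(F(\theta/2)/F(\theta))$ is $-\frac23\log2+O(1/\lambda)$. Jensen's inequality for $\log(1+\kappa)$ completes the proof.
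\endpf

\section{Conclusions}

For one solvable random network with directional antennas, we have found the order of the macroscopic excess cost of every homogeneous multi-class demand made of long trips away from the axes. Disorder concentrates the traffic on highways, and each narrow bundle of directions has highways of its own. The variable that governs congestion is then the density of the traffic over directions. A continuum model of such a network in light traffic has to keep track of this density, and not only of the total flow.

Our bounds concern expected costs and hold up to constant factors. We have not proved that $\theta^{-5/3}\Eo$ has a limit for spread traffic as the network grows and the load decreases. The exponential law and the constant vertical costs enter through the stationary potentials of Section~\ref{prelim}. We expect the same exponents for other continuous link costs with light tails, but this remains open. So does the case of congestion costs with zero slope at the origin.

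\end{document}
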